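# A SHORT PROOF OF OPTIMAL BYZANTINE RESILIENCE IN FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated bilevel optimization must cope with clients that send arbitrary messages. Li, Song and Cao (2026) showed that a single-loop momentum method, BR-FedBiM, attains the optimal asymptotic error in this setting. Their proof balances five coupled error recursions in a six-term Lyapunov function. We give a self-contained proof of the same theorem that uses two scalar recursions and one descent inequality. After a rescaling, the lower-level and auxiliary variables solve a single strongly monotone equation. The iteration therefore tolerates any update directions with a bounded absolute error and a small relative error, and robustly aggregated momentum supplies such directions. The same lemma also covers the plain and variance-reduced variants. We include a short proof of the matching lower bound.

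## 1 INTRODUCTION

In federated bilevel optimization, $n$ clients jointly solve a problem whose objective depends on the solution of a second problem. If only an unknown subset $\mathcal H$ of the clients is honest, the target is

$$
\min_x\ \Phi(x)=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_y g(x,y), \tag{1}
$$

where $f$ and $g$ average the local losses $f_i$ and $g_i$ over $\mathcal H$.

The main theorem of Li et al. (2026), their Theorem 3, concerns a fraction $\delta$ of attackers and an aggregator with robustness coefficient $\kappa$. It states that BR-FedBiM approaches stationarity at rate $K^{-1/2}$, up to an error $\mathcal O(\kappa(\zeta_f^2+\zeta_g^2))$. Here $\zeta_f,\zeta_g$ measure the heterogeneity of the two levels. For $\kappa=\mathcal O(\delta)$, this error is optimal.

The original proof follows two tracking errors and three momentum errors at once. It chooses five Lyapunov weights and then verifies the signs of six composite coefficients. This raises a question: *can the bilevel dynamics be analyzed without reference to momentum, noise or attackers?* We show that they can.

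- **One equation for two variables.** In a weighted norm, the lower-level and auxiliary updates form one strongly monotone iteration (Lemma 1). This gives a single tracking recursion, and the smoothness of $\Phi$ follows at once.
- **A short proof of the main theorem.** A stability lemma treats arbitrary inexact directions (Lemma 4). One further recursion shows that momentum meets its hypothesis. Appendices B and C contain the entire proof, with explicit constants and no imported bilevel estimates.
- **The remaining theorems.** Lemma 4 also gives the guarantee for BR-FedBi without its two extra assumptions, and that for BR-FedBiP with a smaller variance term. These results and the lower bound are not used in the main proof.

Theorems 1–4 are numbered as in Li et al. (2026).

### 1.1 RELATED WORK

**Byzantine-resilient learning.** Client momentum as a defense was developed by Karimireddy et al. (2021) and Farhadkhani et al. (2022). Our splitting of momentum into a heterogeneity part and a noise part follows Allouah et al. (2023a). Gaucher et al. (2026) reduce single-level robust optimization to gradient methods with absolute and relative errors, and we adopt this viewpoint for the bilevel iteration. The lower bound adapts the constructions of Karimireddy et al. (2022) and Allouah et al. (2023b).

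**Single-loop bilevel optimization.** The underlying iteration is SOBA (Dagréou et al., 2022). Chen et al. (2024) analyze a moving-average version through a merit function, and Chu et al. (2025) treat many estimators in one framework. Huang et al. (2024) remove higher-order smoothness from the analysis of SOBA. None of these works considers attackers.

**Proof techniques.** Deterministic bilevel methods have been studied through small-gain arguments (Li, Pu, Chen & Wu, 2024), tracking inequalities (Dizon & Valkonen, 2024) and recursions for unsquared norms (Zhou et al., 2026). Lemma 4 is in the same spirit. Rescaling a cascade of contractions is a classical device (Lohmiller & Slotine, 1998). The auxiliary sequence in Appendix D is a form of perturbed iterate analysis (Mania et al., 2017).

The closest work is Li et al. (2026). The algorithms and the original theorems are theirs, as is the only earlier proof of Theorem 3 that we know. Our contribution is the shorter argument.

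## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

There are $h=|\mathcal H|=(1-\delta)n$ honest clients, with $\delta<1/2$. The attackers may use the whole history, including the current honest messages. We write $|\cdot|$ for the Euclidean or operator norm, and $\bar v=\frac1h\sum_{i\in\mathcal H}v_i$. The *dissimilarity* of a family $(v_i)$ is $\frac1h\sum_{i\in\mathcal H}|v_i-\bar v|^2$.

**Definition 1** (Allouah et al., 2023a). *A rule $AGG$ is $(\delta,\kappa)$-robust if, for all inputs and every possible honest set of size $h$,*

$$
|AGG(v_1,\dots,v_n)-\bar v|^2\le\frac\kappa h\sum_{i\in\mathcal H}|v_i-\bar v|^2 .
$$

### 2.2 ASSUMPTIONS

The following assumptions on the honest clients are those of Li et al. (2026).

**Assumption 1 (Lipschitz continuity).** Each $f_i$ is $C_f$-Lipschitz in $y$, and $\nabla f_i$ is $L_f$-Lipschitz. The maps $\nabla g_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ are $L_g$-Lipschitz.

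**Assumption 2 (Strong convexity).** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 3 (Bounded variance).** The sampled versions of $\nabla f_i,\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ are unbiased, each with variance at most $\sigma^2$.

**Assumption 4 (Bounded dissimilarity).** At every point, the dissimilarity of $(\nabla f_i)$ is at most $\zeta_f^2$. The dissimilarities of $(\nabla_yg_i)$, $(\nabla^2_{xy}g_i)$ and $(\nabla^2_{yy}g_i)$ are at most $\zeta_g^2$.

Li et al. also bound the dissimilarity of $(\nabla\Phi_i)$, where $\Phi_i(x)=f_i(x,y^\star(x))$. Our upper bounds do not need this condition, and our lower-bound instances satisfy it.

Two conventions used in their proofs remain in force. First, $\Phi$ is bounded below. Second, the samples of each round are independent of the past and independent across honest clients.

## 3 LOWER BOUND ON THE ASYMPTOTIC ERROR

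The *$(\zeta,B)$ version* of Assumption 4 replaces each bound $\zeta^2$ on a family $(v_i)$ by $\zeta^2+B^2|\bar v|^2$. Here $B=B_f$ at the upper level and $B=B_g$ at the lower level.

**Theorem 1.** *Let $0<\delta<1/(2+B_f^2)$. For every algorithm, some problem satisfying Assumptions 1–3 and the $(\zeta,B)$ version of Assumption 4 forces its output $\hat x$ to obey*

$$
\mathbb E|\nabla\Phi(\hat x)|^2\ge\frac{\delta(\zeta_f^2+\zeta_g^2)}{4\,(1-\delta(2+B_f^2))}.
$$

**Remark 1.** As in the original statement, the regularity constants may depend on the instance. For $B_f=B_g=0$ the bound is $\Omega(\delta(\zeta_f^2+\zeta_g^2))$. In that case the instances of Appendix A admit $L_f=2$, $L_g=\mu_g=1$ and $C_f=\zeta_g\sqrt{\delta/(1-2\delta)}$.

## 4 THE SINGLE-LOOP BYZANTINE-RESILIENT ALGORITHM

### 4.1 DESCRIPTION OF THE ITERATION

Fix $\rho\ge C_f/\mu_g$. Write $w=(y,z)$, $u=(x,w)$ and $\mathcal U=\{u:|z|\le\rho\}$. Define

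$$
D_i(u)=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla_yf_i+\nabla^2_{yy}g_i\,z\big),
$$

with all derivatives taken at $(x,y)$. Let $D=(D_x,D_w)$ be the honest average of the $D_i$.

Put $z^\star(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^\star(x))$, and let $w^\star=(y^\star,z^\star)$. Then $|z^\star|\le C_f/\mu_g\le\rho$. Implicit differentiation of $\nabla_yg(x,y^\star(x))=0$ gives

$$
D(x,w^\star(x))=(\nabla\Phi(x),0). \tag{2}
$$

Start from a fixed $u^0\in\mathcal U$. In round $k$, honest client $i$ draws a sample $D_i(u^k)+\varepsilon_i^k$ of $D_i(u^k)$. In BR-FedBi, this sample is its message. The server applies a $(\delta,\kappa)$-robust rule to each of the three blocks, obtains a direction $d^k$, and sets

$$
x^{k+1}=x^k-\eta\,d_x^k,\qquad w^{k+1}=\mathcal P(w^k-\gamma\,d_w^k). \tag{3}
$$

The map $\mathcal P$ leaves $y$ unchanged and projects $z$ onto the ball of radius $\rho$. The output $\hat x$ is drawn uniformly from $x^0,\dots,x^{K-1}$.

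### 4.2 CONVERGENCE ANALYSIS

We use the constants

$$
L_0=2\big(L_f+(1+\rho)L_g\big),\qquad L=L_0^2/\mu_g,\qquad \mu=\mu_g/2,\qquad \ell=L/\mu\ge1,
$$

$$
L_\beta=384\,\ell^3L,\qquad \alpha_1=1/(2L_\beta),\qquad A_0=(3+4\rho^2)\,\ell^2L_\beta .
$$

These constants, and all factors hidden in $\mathcal O(\cdot)$ in Theorems 2–4, depend only on $L_f,L_g,\mu_g,\rho$. Throughout, the step sizes satisfy

$$
0<\eta\le\alpha_1,\qquad\gamma=8\ell^2\eta. \tag{4}
$$

Let $\Delta$ be any positive number with

$$
\Delta\ge\Phi(x^0)-\inf\Phi+\tfrac\mu2\,|w^0-w^\star(x^0)|^2 .
$$

**Theorem 2.** *Under Assumptions 1–4, BR-FedBi with $\eta=\min\{\alpha_1,\sqrt{h\Delta/(A_0\sigma^2K)}\}$ satisfies*

$$
\mathbb E|\nabla\Phi(\hat x)|^2=\mathcal O\Big(\sqrt{\tfrac{\sigma^2\Delta}{hK}}+\tfrac\Delta K+\kappa(\zeta_f^2+\zeta_g^2+\sigma^2)\Big).
$$

The original statement also assumes bounded update directions and higher-order smoothness (Assumptions 5 and 6 there). The proof in Appendix D needs neither.

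## 5 OPTIMAL BYZANTINE RESILIENCE WITH MOMENTUM

### 5.1 DESCRIPTION OF BR-FEDBIM

BR-FedBiM keeps the server step (3). Each honest client now sends

$$
m_i^k=\beta m_i^{k-1}+(1-\beta)\big(D_i(u^k)+\varepsilon_i^k\big),\qquad m_i^{-1}=0 .
$$

### 5.2 CONVERGENCE ANALYSIS

**Theorem 3 (Main theorem).** *Let Assumptions 1–4 hold, let $\delta<1/2$, and let $AGG$ be $(\delta,\kappa)$-robust. Set $\beta=\sqrt{1-L_\beta\eta}$ and $A_\sigma=A_0\sigma^2\big(\frac1{(1-\delta)n}+\kappa\big)$. For every $K\ge1$ and all step sizes (4), BR-FedBiM satisfies*

$$
\mathbb E|\nabla\Phi(\hat x)|^2=\mathcal O\Big(\frac\Delta{\eta K}+A_\sigma\eta+\kappa(\zeta_f^2+\zeta_g^2)\Big). \tag{5}
$$

*In particular, for $\eta=\min\{\alpha_1,\sqrt{\Delta/(A_\sigma K)}\}$,*

$$
\mathbb E|\nabla\Phi(\hat x)|^2=\mathcal O\Big(\sqrt{\frac{A_\sigma\Delta}K}\Big)+\mathcal O\Big(\frac\Delta K\Big)+\mathcal O\big(\kappa(\zeta_f^2+\zeta_g^2)\big). \tag{6}
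$$

**Remark 2.** This is the full statement of Li et al. (2026), which asserts that suitable constants exist. In their notation, we take $c_y=c_z=8\ell^2$, $L_{\beta_x}=L_{\beta_y}=L_{\beta_z}=L_\beta$ and $A_3=A_0$. There is no restriction on $\kappa$.

Their initial gap $\Delta_\Phi^0$ presupposes $\Phi\ge0$, in which case a constant multiple of it is an admissible $\Delta$. They write the choice of $\eta$ as an inequality but use equality in their equation (140). Smaller steps are covered by (5).

**Corollary 1.** *If $\kappa=\mathcal O(\delta)$, the asymptotic error of BR-FedBiM is $\mathcal O(\delta(\zeta_f^2+\zeta_g^2))$. This matches Theorem 1 with $B_f=B_g=0$.*

## 6 THE VARIANCE-REDUCED ALGORITHM

BR-FedBiP uses the PAGE estimator (Li, Bao, Zhang & Richtárik, 2021), which we take to be maintained locally by each client. A fresh common coin selects one of two messages.

- With probability $p\in(0,1]$, and always at $k=0$, the message $v_i^k$ averages $b'$ samples of $D_i(u^k)$.
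- Otherwise, $v_i^k$ is $v_i^{k-1}$ plus the average of $b$ samples of $D_i(u^k)-D_i(u^{k-1})$. Each sample is shared by the two points.

**Theorem 4.** *Let Assumptions 1–4 hold, and let the sampled derivatives obey the Lipschitz bounds $L_f,L_g$ of Assumption 1. Put $\vartheta=\sqrt{(\kappa+1/h)(1-p)/(pb)}$ and $\eta=\alpha_1/(1+\vartheta)$. Then BR-FedBiP satisfies*

$$
\mathbb E|\nabla\Phi(\hat x)|^2=\mathcal O\Big(\frac{(1+\vartheta)\Delta}K+\Big(\kappa+\frac1h\Big)\frac{\sigma^2}{b'}+\kappa(\zeta_f^2+\zeta_g^2)\Big).
$$

**Remark 3.** For $\kappa=\mathcal O(1)$, this implies the original bound and replaces its term $\kappa\sigma^2$ by $\kappa\sigma^2/b'$.

## 7 CONCLUSION

The optimal resilience of BR-FedBiM follows from two separate facts: the single-loop iteration tolerates inexact directions, and aggregated momentum is accurate enough. Proving them separately removes the need for a joint Lyapunov function. We have not optimized the dependence on the condition number, and we do not address upper bounds under $(\zeta,B)$-dissimilarity.

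## A LOWER BOUND (THEOREM 1)

Let $x,y$ be scalars and let the oracles be exact. Put $t=\delta/(1-2\delta)$ and $c=1-tB_f^2\in(0,1]$, so that $t/c=\delta/(1-\delta(2+B_f^2))$.

Split the clients into a group $G_0$ of size $(1-2\delta)n$ and two groups $G_\pm$ of size $\delta n$. Given functions $f_0,f_\pm$, assign $f_0$ to $G_0$ and $f_\pm+(f_\pm-f_0)/t$ to $G_\pm$. Assign the lower-level losses in the same way.

If the honest set is $G_0\cup G_\pm$, the honest averages are $f_\pm,g_\pm$. Each derivative $\Lambda$ then has dissimilarity $|\Lambda_\pm-\Lambda_0|^2/t$. Let the attackers follow the protocol with their assigned losses, so that $\hat x$ has the same law in both scenarios.

**Upper-level heterogeneity.** Let $a=\zeta_f\sqrt{t/c}$. Take $g_0=g_\pm=y^2/2$, $f_0=cx^2/2$ and $f_\pm=(x\mp a)^2/2$, so that $\Phi_i=f_i$. By convexity,

$$
|f_\pm'-f_0'|^2=|(1-c)(x\mp a)\mp ca|^2\le(1-c)(x\mp a)^2+ca^2=t\big(B_f^2|f_\pm'|^2+\zeta_f^2\big).
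$$

Thus the assumptions hold, and $\Phi_\pm'(x)=x\mp a$.

**Lower-level heterogeneity.** Let $a=\zeta_g\sqrt{t/c}$. Take $g_0=\sqrt c\,y^2/2$ and $g_\pm=\sqrt c\,(y\mp a)^2/2$. Give every client the upper-level loss $\varphi(x-y)$, where $\varphi(0)=0$ and $\varphi'(s)$ is $s$ clipped to $[-a,a]$. The only nonzero dissimilarity is that of $\nabla_yg_i$, which equals $ca^2/t=\zeta_g^2$. Thus the assumptions hold, and $\Phi_\pm'(x)=\varphi'(x\mp a)$.

In both constructions, $|\Phi_+'(x)|^2+|\Phi_-'(x)|^2\ge a^2$ for every $x$. Hence $\mathbb E|\Phi'(\hat x)|^2\ge a^2/2$ in one of the two scenarios. The construction with the larger $a$ has $a^2\ge t(\zeta_f^2+\zeta_g^2)/(2c)$. ∎

## B GENERAL LEMMAS

**Notation.** Let $\lambda=\mu_g/L_0\le1$. On points and directions we use the weighted norm

$$
\|(x,y,z)\|^2=|x|^2+|y|^2+\lambda^2|z|^2,
$$

its inner product, and their restrictions to $w$. Since $\mathcal P$ and the aggregation act blockwise, $\mathcal P$ is nonexpansive and Definition 1 holds in this norm.

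For a random sequence $a$ of vectors or scalars, put

$$
\|a\|_K=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|a^k\|^2\Big)^{1/2}.
$$

This is an $L^2$ norm, so it obeys the triangle inequality. Note that $\mathbb E|\nabla\Phi(\hat x)|^2=\|\nabla\Phi(x)\|_K^2$.

**Lemma 1.** *On $\mathcal U$, in the weighted norm:*

1. *$D$ and every $D_i$ are $L$-Lipschitz.*
2. *$\langle D_w(x,w)-D_w(x,w'),\,w-w'\rangle\ge\mu\|w-w'\|^2$.*
3. *$w^\star$ is $\ell$-Lipschitz, and $\nabla\Phi$ is $2\ell L$-Lipschitz.*

*Proof.* (1) The Hessian blocks of $g_i$ have norm at most $L_g$, and $|z|\le\rho$. So each of the three blocks of $D_i$ is $(L_0/2)$-Lipschitz in the Euclidean norm, and $D_i$ is $L_0$-Lipschitz in that norm. Now use $\lambda|\cdot|\le\|\cdot\|\le|\cdot|$ and $L=L_0/\lambda$.

(2) Let $a=|y-y'|$ and $b=|z-z'|$. By strong convexity, the $y$-block contributes at least $\mu_ga^2$. In the $z$-block, change $z$ first and then $y$. Since $\nabla^2_{yy}g\succeq\mu_gI$, this block contributes at least $\lambda^2(\mu_gb^2-L_0ab)$. As $\lambda L_0=\mu_g$, the total is at least

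$$
\mu_g(a^2+\lambda^2b^2-\lambda ab)\ge\tfrac{\mu_g}2(a^2+\lambda^2b^2).
$$

(3) Let $w=w^\star(x)$ and $w'=w^\star(x')$. Since $D_w(x,w)=0=D_w(x',w')$, the first two parts give

$$
\mu\|w-w'\|^2\le\langle D_w(x',w')-D_w(x,w'),\,w-w'\rangle\le L|x-x'|\,\|w-w'\| .
$$

So $w^\star$ is $\ell$-Lipschitz. By equation (2), $\nabla\Phi$ is Lipschitz with constant $L(1+\ell)\le2\ell L$. ∎

**Lemma 2.** *Let $0<\theta\le1$. Suppose nonnegative random sequences satisfy $a_{k+1}\le(1-\theta)a_k+b_k$, with $a_0$ deterministic. Then*

$$
\|a\|_K\le\frac{a_0}{\sqrt{\theta K}}+\frac{\|b\|_K}\theta .
$$

*Proof.* Convexity gives $a_{k+1}^2\le(1-\theta)a_k^2+b_k^2/\theta$. Summing yields $\theta\sum_{k<K}a_k^2\le a_0^2+\theta^{-1}\sum_{k<K}b_k^2$. Divide by $\theta K$, then take expectations and square roots. ∎

## C CONVERGENCE ANALYSIS FOR BR-FEDBIM (THEOREM 3)

### C.1 PROOF OUTLINE

The proof has three elements:

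1. Lemma 3 bounds the aggregation error. It is the only step that involves the attackers.
2. Lemma 4 proves convergence for arbitrary inexact directions.
3. Section C.4 checks that momentum satisfies the hypothesis of Lemma 4.

### C.2 AGGREGATION ERROR

Put $\sigma_1^2=(3+4\rho^2)\sigma^2$, $\zeta^2=2\zeta_f^2+(1+4\rho^2)\zeta_g^2$ and $\chi=\kappa+1/h$. Apply $|v+Mz|^2\le2|v|^2+2\rho^2|M|^2$ to the first and third blocks of $D_i$. Assumptions 3 and 4 then give

$$
\mathbb E\|\varepsilon_i^k\|^2\le\sigma_1^2,\qquad\frac1h\sum_{i\in\mathcal H}\|D_i(u)-D(u)\|^2\le\zeta^2\quad(u\in\mathcal U). \tag{7}
$$

**Lemma 3.** *Suppose the honest messages are $a_i+s_i$, where $\frac1h\sum_{i\in\mathcal H}\|a_i-\bar a\|^2\le\zeta^2$. Then their robust aggregate $d$ satisfies*

$$
\|d-\bar a-\bar s\|^2\le2\kappa\Big(\zeta^2+\frac1h\sum_{i\in\mathcal H}\|s_i\|^2\Big).
$$

*Consequently $\|d-\bar a\|^2\le4(\kappa\zeta^2+Q)$, where $Q=\|\bar s\|^2+\frac\kappa h\sum_{i\in\mathcal H}\|s_i\|^2$.*

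*Proof.* Combine Definition 1 with $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ and $\sum_i\|s_i-\bar s\|^2\le\sum_i\|s_i\|^2$. ∎

By Definition 1, Lemma 1 and induction on $k$, the iterates and directions of all three algorithms have finite second moments.

### C.3 LOWER-LEVEL CONVERGENCE AND DESCENT

**Lemma 4 (Stability).** *Let $u^k$ follow (3) with step sizes (4) and arbitrary square-integrable directions $d^k$. If*

$$
\|d-D(u)\|_K\le\nu+\frac{\|d\|_K}{24\ell}, \tag{8}
$$

*then $\|\nabla\Phi(x)\|_K\le8\sqrt{\Delta/(\eta K)}+24\ell\nu$.*

*Proof.* Define

$$
e^k=d^k-D(u^k),\qquad r_k=\|w^k-w^\star(x^k)\|,\qquad\psi_k=\|d^k-(\nabla\Phi(x^k),0)\| .
$$

By (2) and Lemma 1, $\psi_k\le\|e^k\|+Lr_k$.

**Lower-level convergence.** By (4), $\gamma\le1/(\ell L)=\mu/L^2$. Since $D_w(x^k,w^\star(x^k))=0$, Lemma 1 gives

$$
\|w^k-\gamma D_w(u^k)-w^\star(x^k)\|^2\le(1-2\gamma\mu+\gamma^2L^2)r_k^2\le(1-\gamma\mu/2)^2r_k^2 .
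$$

The map $\mathcal P$ is nonexpansive and fixes $w^\star(x^k)$, and $w^\star$ is $\ell$-Lipschitz. Hence

$$
r_{k+1}\le(1-\gamma\mu/2)r_k+\gamma\|e^k\|+\ell\eta\|d^k\| .
$$

Apply Lemma 2 with $\theta=\gamma\mu/2$. Using $\gamma=8\ell^2\eta$, $L=\ell\mu$ and $1+2\ell\le3\ell$, we obtain

$$
\|\psi\|_K\le\|e\|_K+L\|r\|_K\le\frac12\sqrt{\frac{\mu r_0^2}{\eta K}}+3\ell\|e\|_K+\frac14\|d\|_K . \tag{9}
$$

**Descent.** Since $\Phi$ is $2\ell L$-smooth and $2\ell L\eta\le1$,

$$
\Phi(x^{k+1})-\Phi(x^k)\le-\eta\langle\nabla\Phi(x^k),d_x^k\rangle+\frac\eta2|d_x^k|^2\le-\frac\eta2|\nabla\Phi(x^k)|^2+\frac\eta2\psi_k^2 .
$$

Summing over $k$ gives

$$
\|\nabla\Phi(x)\|_K\le\sqrt{\frac{2(\Phi(x^0)-\inf\Phi)}{\eta K}}+\|\psi\|_K . \tag{10}
$$

**Final step.** Let $S=\|\nabla\Phi(x)\|_K+\|\psi\|_K$. This number is finite, and $\|d\|_K\le S$. The definition of $\Delta$ gives $\sqrt{2(\Phi(x^0)-\inf\Phi)}+\sqrt{\mu r_0^2}\le2\sqrt\Delta$. Applying (10), (9) and (8) in turn,

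$$
S\le2\sqrt{\frac\Delta{\eta K}}+6\ell\|e\|_K+\frac S2\le2\sqrt{\frac\Delta{\eta K}}+6\ell\nu+\frac{3S}4 .
$$

Rearranging proves the lemma. ∎

### C.4 PROOF OF THEOREM 3

Let $\tau=1-\beta=L_\beta\eta/(1+\beta)$. Then

$$
24\ell L\gamma=192\ell^3L\eta\le\tau\le L_\beta\eta. \tag{11}
$$

Split the momentum as $m_i^k=a_i^k+s_i^k$, where

$$
a_i^k=\tau\sum_{t=0}^k\beta^{k-t}D_i(u^t),\qquad s_i^k=\tau\sum_{t=0}^k\beta^{k-t}\varepsilon_i^t .
$$

**Noise and heterogeneity.** The weights $\tau\beta^{k-t}$ sum to at most one. By (7) and Jensen's inequality, the $a_i^k$ therefore satisfy the hypothesis of Lemma 3.

The noises $\varepsilon_i^t$ are conditionally centered and conditionally independent across clients, so they are pairwise orthogonal in $L^2$. Since $\tau^2/(1-\beta^2)\le\tau$, we get $\mathbb E\|s_i^k\|^2\le\tau\sigma_1^2$ and $\mathbb E\|\bar s^k\|^2\le\tau\sigma_1^2/h$. Lemma 3 yields

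$$
\|d-\bar a\|_K\le2\sqrt{\kappa\zeta^2+\chi\tau\sigma_1^2}. \tag{12}
$$

**Momentum deviation.** Let $\omega^k=\bar a^k-D(u^k)$. Then $\omega^{k+1}=\beta\big(\omega^k+D(u^k)-D(u^{k+1})\big)$. Since $\|u^{k+1}-u^k\|\le\gamma\|d^k\|$,

$$
\|\omega^{k+1}\|\le(1-\tau)\|\omega^k\|+L\gamma\|d^k\| .
$$

Smoothness gives $|\nabla\Phi(x^0)|^2\le4\ell L(\Phi(x^0)-\inf\Phi)$. As $\omega^0=-\beta D(u^0)$, it follows that

$$
\|\omega^0\|^2\le2|\nabla\Phi(x^0)|^2+2L^2r_0^2\le8\ell L\Delta .
$$

Lemma 2 and (11) now give

$$
\|\bar a-D(u)\|_K\le\sqrt{\frac{8\ell L\Delta}{\tau K}}+\frac{L\gamma}\tau\|d\|_K\le\frac1{4\ell}\sqrt{\frac\Delta{\eta K}}+\frac{\|d\|_K}{24\ell}. \tag{13}
$$

**Final step.** Adding (12) and (13) verifies (8). Lemma 4 therefore gives

$$
\|\nabla\Phi(x)\|_K\le14\sqrt{\frac\Delta{\eta K}}+48\ell\sqrt{\kappa\zeta^2+\chi\tau\sigma_1^2}.
$$

By (11), $\ell^2\chi\tau\sigma_1^2\le A_\sigma\eta$, so squaring proves (5). For the stated choice of $\eta$,

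$$
\frac\Delta{\eta K}+A_\sigma\eta\le\frac\Delta{\alpha_1K}+2\sqrt{\frac{A_\sigma\Delta}K},
$$

which proves (6). ∎

## D CONVERGENCE ANALYSIS FOR BR-FEDBI AND BR-FEDBIP

### D.1 PROOF OF THEOREM 2

Write $d^k=D(u^k)+\bar\varepsilon^k+\xi^k$. Lemma 3 gives $\|\xi\|_K^2\le2\kappa(\zeta^2+\sigma_1^2)$.

We apply Lemma 4 to a nearby sequence from which $\bar\varepsilon^k$ has been removed. Let $\tilde u^0=u^0$, and let $\tilde u^k$ follow (3) with directions

$$
\tilde d^k=d^k-\bar\varepsilon^k+Lq^k,\qquad q^k=\tilde u^k-u^k .
$$

Subtracting the two iterations and using the nonexpansiveness of $\mathcal P$,

$$
q_x^{k+1}=(1-\eta L)q_x^k+\eta\bar\varepsilon_x^k,\qquad\|q_w^{k+1}\|\le\|(1-\gamma L)q_w^k+\gamma\bar\varepsilon_w^k\| .
$$

The vector $q^k$ is determined before the samples of round $k$ are drawn, and $\gamma L\le1$. Thus

$$
\mathbb E\|q_w^{k+1}\|^2\le(1-\gamma L)\,\mathbb E\|q_w^k\|^2+\gamma^2\sigma_1^2/h,
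$$

and the same holds for $q_x$ with $\eta$ in place of $\gamma$. By induction, $\mathbb E\|q^k\|^2\le2\gamma\sigma_1^2/(Lh)$.

Moreover, $\|\tilde d^k-D(\tilde u^k)\|\le\|\xi^k\|+2L\|q^k\|$. Lemma 4 for $\tilde u$ and the smoothness of $\Phi$ give

$$
\|\nabla\Phi(x)\|_K\le8\sqrt{\Delta/(\eta K)}+24\ell\|\xi\|_K+50\ell L\|q\|_K .
$$

The square of the right side is $\mathcal O\big(\Delta/(\eta K)+\eta\sigma^2/h+\kappa(\zeta^2+\sigma^2)\big)$. Substituting the stated $\eta$ proves the theorem. ∎

### D.2 PROOF OF THEOREM 4

Apply Lemma 3 with $a_i=D_i(u^k)$ and $s_i^k=v_i^k-D_i(u^k)$, and call the resulting quantity $Q_k$. After a large batch, its conditional mean is at most $\chi\sigma_1^2/b'$.

After a small batch, the increments $s_i^{k+1}-s_i^k$ are conditionally centered and independent across clients. The proof of part 1 of Lemma 1 applies to each sample, so these increments have conditional variance at most $L^2\gamma^2\|d^k\|^2/b$. Hence

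$$
\mathbb EQ_{k+1}\le p\,\frac{\chi\sigma_1^2}{b'}+(1-p)\Big(\mathbb EQ_k+\frac{\chi L^2\gamma^2}b\,\mathbb E\|d^k\|^2\Big),\qquad\mathbb EQ_0\le\frac{\chi\sigma_1^2}{b'} .
$$

Unrolling and averaging gives $\frac1K\sum_{k<K}\mathbb EQ_k\le\chi\sigma_1^2/b'+(L\gamma\vartheta)^2\|d\|_K^2$. By Lemma 3,

$$
\|d-D(u)\|_K\le2\sqrt{\kappa\zeta^2+\chi\sigma_1^2/b'}+2L\gamma\vartheta\,\|d\|_K .
$$

The stated step size ensures $2L\gamma\vartheta\le1/(24\ell)$, so Lemma 4 gives the result. ∎
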